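# A Short Proof of the Markovian Regret Bounds for Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raman, Subedi, and Tewari showed that the minimax Markovian regret of predicting a dynamical system is $\tilde\Theta(\sqrt T)$ or $\Theta(T)$, according to whether the Littlestone dimension of the evolution class is finite. We give a short, self-contained proof of their quantitative theorem, with the same or better constants. The main simplification is in the $\sqrt T$ lower bound. We replace a random stream and its moment analysis by one potential function that nature can raise in every round.

## 1 Introduction

In a discrete-time dynamical system, a map $f:\mathcal X\to\mathcal X$ carries each state to the next. Suppose a learner watches a sequence of states and must guess each one before it appears. Its *Markovian regret* compares its mistakes with those of the best map in a class $\mathcal F\subseteq\mathcal X^{\mathcal X}$, where a map guesses by being applied to the previous state.

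Raman, Subedi, and Tewari (2025) bounded the minimax regret over $T$ rounds in terms of the Littlestone dimension $\operatorname L(\mathcal F)$. Their main theorem (Section 4.1 of that paper) reads

$$
\max\left\{\frac{\operatorname L(\mathcal F)}{18},\frac{\sqrt T}{16\sqrt3}\right\}\le\inf_{\mathcal A}\operatorname{MR}_{\mathcal A}(T,\mathcal F)\le \operatorname L(\mathcal F)+\sqrt{T\operatorname L(\mathcal F)\log T}.\tag{1}
$$

The lower bounds do not follow directly from those for online classification. Here every label becomes the next instance, so nature must spend a round to reach a useful state, and the learner may profit from that round. This paper contributes the following.

(i) We prove all three bounds in (1) from the definitions (Theorem 2). The constant $16\sqrt3$ improves to $12$.

(ii) As a warmup, we reprove the same authors' characterization of the realizable mistake bound (Theorem 1). One inequality replaces their three-case analysis.

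The original $\sqrt T$ lower bound draws a random stream and computes expected losses over three types of states. It then estimates how often two functions disagree along the stream, bounds the second and fourth moments of a sum of dependent terms, and applies Hölder's inequality. Our proof needs none of these steps. Nature has at most two candidates for the next state, and we check that one of them raises an explicit potential by $1$.

For the bound $\operatorname L(\mathcal F)/18$, we keep the original idea of skipping levels of a Littlestone tree. The pigeonhole principle replaces the random path, the random levels, and the conditioning on them. Our argument for the upper bound is not new. The original proof cites it from Hanneke et al. (2023), and we include it in full.

### 1.1 Related Works

The closest work is Raman et al. (2025), whose Appendix F contains the only earlier proof of (1) that we know. Besides level skipping, we take from it the candidate states for the $\sqrt T$ bound, which are the possible transitions of their random stream. Our contribution is the potential that chooses between the candidates and analyzes the outcome.

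The $\sqrt T$ lower bound for two experts goes back to Cover (1965). Kobzar et al. (2020) use potentials to prove lower bounds for expert advice, and Harvey et al. (2023) use a stopping time defined by the gap between two experts. The quadratic term of our potential comes from the classical calculation of the duration of gambler's ruin.

The upper bound of Hanneke et al. (2023) adapts the expert construction of Ben-David et al. (2009). It combines the Standard Optimal Algorithm (Littlestone, 1988; Daniely et al., 2015) with exponential weights (Cesa-Bianchi and Lugosi, 2006). Ashkezari and Ben-David (2026) give a concise account of that argument, close to the one below. They also remove its logarithmic factor by a longer proof that uses minimax duality and chaining.

## 2 Preliminaries

### 2.1 Prediction in Dynamical Systems

Fix a set $\mathcal X$, a nonempty class $\mathcal F\subseteq\mathcal X^{\mathcal X}$, and a horizon $T\ge1$. A *history of length $t$* is a sequence of states $h=(x_0,\dots,x_t)$, and $hy$ is its extension by $y$. We write $x_{<s}=(x_0,\dots,x_{s-1})$. A function $f$ *generates* $h$ if $f(x_{s-1})=x_s$ for $1\le s\le t$. A history is *realizable* if some $f\in\mathcal F$ generates it.

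For a possibly randomized learner $\mathcal A$, let $p_h(y)$ be the probability that it predicts $y$ after seeing $h$. We call this the *probability of $y$*. Let $\operatorname M_{\mathcal A}(T,\mathcal F)$ be the supremum of the expected number of mistakes over realizable histories of length $T$.

The expected regret to a function $f$ on a history $h$ of length $t$ is

$$
\rho_f(h)=\sum_{s=1}^t\Big(\mathbb 1\{f(x_{s-1})=x_s\}-p_{x_{<s}}(x_s)\Big).
$$

The *Markovian regret* $\operatorname{MR}_{\mathcal A}(T,\mathcal F)$ is the supremum of $\rho_f(h)$ over $f\in\mathcal F$ and all histories of length $T$. Continuing a shorter history according to $f$ adds only nonnegative terms to $\rho_f$. Nature may therefore stop early:

$$
\rho_f(h)\le \operatorname{MR}_{\mathcal A}(T,\mathcal F)\qquad\text{for all } f\in\mathcal F\text{ and all } h \text{ of length at most } T.\tag{2}
$$

Our lower bounds choose each state by inspecting $p_h$. The resulting history depends on the learner but not on its coin flips, so it can be fixed before the game starts.

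### 2.2 Complexity Measures and Combinatorial Dimensions

**Definition 1 (Evolution complexity; Raman et al., 2025).** A *trajectory tree* is a complete binary tree with a state at every node. A class $V$ *shatters* it if the states along each root-to-leaf path form a history generated by a member of $V$. A node *branches* if its two children carry different states. The *branching factor* is the least number of branching nodes on a root-to-leaf path. We write $\operatorname C_T(\mathcal F)$ for the largest branching factor of a depth-$T$ trajectory tree shattered by $\mathcal F$.

**Definition 2 (Littlestone dimension; Littlestone, 1988; Daniely et al., 2015).** A *Littlestone tree* is a complete binary tree with a state at each internal node and on each edge, such that the two edges leaving a node carry different states. A function *agrees* with a root-to-leaf path if it maps the state of each internal node on the path to the state of the next edge. A class $V$ *shatters* the tree if every such path agrees with a member of $V$. We write $\operatorname L(V)$ for the supremum of the depths of shattered trees, with $\operatorname L(\emptyset)=-1$.

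## 3 Warmup: Realizable Learnability

We first recover the realizable theorem of Raman et al. (2025, Section 3). It is not needed for the main result.

**Theorem 1 (Realizable mistakes).** *For every nonempty $\mathcal F\subseteq\mathcal X^{\mathcal X}$,*

$$
\tfrac12\operatorname C_T(\mathcal F)\le\inf_{\mathcal A}\operatorname M_{\mathcal A}(T,\mathcal F)\le \operatorname C_T(\mathcal F),
$$

*and an explicit deterministic learner satisfies the upper bound.*

For the lower bound, nature always moves to the less probable child in a shattered tree. For the upper bound, we use the learner of Raman et al. and analyze all rounds in the same way, by joining two trees under a common root. The proof is in Appendix A.

## 4 Agnostic Learnability

We now allow arbitrary histories and state the main result.

**Theorem 2 (Markovian regret).** *For every $\mathcal F\subseteq\mathcal X^{\mathcal X}$ with $|\mathcal F|\ge2$ and every $T\ge1$,*

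$$
\max\left\{\frac{\min\{\operatorname L(\mathcal F),3T\}}{18},\frac{\sqrt T}{12}\right\}\le\inf_{\mathcal A}\operatorname{MR}_{\mathcal A}(T,\mathcal F)\le \operatorname L(\mathcal F)+\sqrt{\tfrac12\,T\operatorname L(\mathcal F)\ln T}.
$$

This statement makes explicit two conditions that are implicit in (1). First, two functions are needed, since a singleton class has minimax regret zero. Second, regret never exceeds $T$, so the term $\operatorname L(\mathcal F)/18$ needs a cap. The original proof of that term uses $2\lceil \operatorname L(\mathcal F)/3\rceil-1$ rounds. Whenever these fit in the horizon, $\operatorname L(\mathcal F)\le 3T$ and our cap is inactive. Theorem 2 thus gives (1) throughout the range of the original proof, and it also gives the dichotomy of rates.

**Corollary 3.** *For a fixed class with $|\mathcal F|\ge 2$, the minimax Markovian regret is $\tilde\Theta(\sqrt T)$ if $\operatorname L(\mathcal F)<\infty$. Otherwise it lies between $T/6$ and $T$.*

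The idea of the $\sqrt T$ bound is as follows. Fix two distinct functions. As long as nature's candidates include both of their predictions, neither regret falls on average. Where the functions disagree, the squared gap between their regrets grows. Where they agree, nature can offer a state at which they disagree, and the potential counts reaching that state as progress. Every round therefore makes progress, and there is no need to count the rounds of each kind. Appendix B contains the complete proof of Theorem 2.

## 5 Discussion and Future Directions

For the upper bound, a history can be treated as a classification stream with examples $(x_{t-1},x_t)$. The theorem of Ashkezari and Ben-David (2026) then improves the bound to $O(\sqrt{T\operatorname L(\mathcal F)})$. It would be interesting to prove that rate by an argument as short as those given here. We have not addressed the Flow regret of Raman et al. (2025).

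## Appendix A. Proof of Theorem 1

**Proof (of the lower bound).** Take a shattered depth-$T$ trajectory tree with branching factor $\operatorname C_T(\mathcal F)$. Start at its root and always move to a child whose state has the smaller probability. The resulting history is realizable. It passes at least $\operatorname C_T(\mathcal F)$ branching nodes, and at each one the learner errs with probability at least $1/2$. ∎

**Proof (of the upper bound).** For a realizable $h=(x_0,\dots,x_t)$, consider the trajectory trees of depth $T-t$ with root $x_t$ that are shattered by $\{f\in\mathcal F: f\text{ generates }h\}$. One exists, since every path may follow the same function. Let $c(h)$ be their largest branching factor.

Suppose $t<T$ and that $hy$ and $hz$ are realizable, possibly with $y=z$. Joining their optimal trees under a root $x_t$ gives

$$
c(h)\ge\mathbb 1\{y\ne z\}+\min\{c(hy),c(hz)\}.
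$$

The learner predicts a $z$ that maximizes $c(hz)$ among realizable extensions. If the true state is $y$, its loss is then at most $c(h)-c(hy)$. Summing over the rounds gives at most $c((x_0))\le\operatorname C_T(\mathcal F)$ mistakes. ∎

## Appendix B. Proof of Theorem 2

**Proof (of the upper bound, following Hanneke et al., 2023).** Let $d=\operatorname L(\mathcal F)\ge1$. The claim is trivial if $d=\infty$ or $T=1$, so assume neither holds.

For $V\subseteq\mathcal F$, put $V_{x,y}=\{f\in V:f(x)=y\}$, and let $s(V,x)$ be a state $y$ that maximizes $\operatorname L(V_{x,y})$. If $V\neq\emptyset$ and $y\ne s(V,x)$, then $\operatorname L(V_{x,y})<\operatorname L(V)$. Otherwise both $V_{x,y}$ and $V_{x,s(V,x)}$ would shatter trees of depth $\operatorname L(V)$, and joining them under a root $x$ would give a deeper tree shattered by $V$.

Each word $J\in\{1,\dots,T\}^d$ defines an expert. It starts with $V=\mathcal F$. In round $t$ it predicts $s(V,x_{t-1})$ and then, if $t$ occurs in $J$, replaces $V$ by $V_{x_{t-1},x_t}$.

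Fix a history and $f\in\mathcal F$. Suppose we update exactly when $f$ is right and $s(V,x_{t-1})$ is wrong. Each update keeps $f$ in $V$ and lowers $\operatorname L(V)$, so there are at most $d$ updates. List their times and pad the list with copies of $T$, which changes no prediction. This gives an expert $J^\star$ that makes at most $d$ more mistakes than $f$.

Let $G_t(J)$ count the correct predictions of $J$ in the first $t$ rounds, and set $W_t=\sum_Je^{\eta G_t(J)}$ for a parameter $\eta>0$. In round $t$, the learner follows $J$ with probability $e^{\eta G_{t-1}(J)}/W_{t-1}$. If $q_t$ is its probability of being right, then

$$
\ln\frac{W_t}{W_{t-1}}=\ln(1-q_t+q_te^\eta)\le\eta q_t+\frac{\eta^2}8.
$$

The inequality holds because the middle expression vanishes at $\eta=0$, has slope $q_t$ there, and has second derivative of the form $r(1-r)\le1/4$. Summing over $t$, with $W_0=T^d$ and $W_T\ge e^{\eta G_T(J^\star)}$, gives

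$$
G_T(J^\star)-\sum_{t=1}^Tq_t\le\frac{d\ln T}\eta+\frac{\eta T}8.
$$

For $\eta=\sqrt{8d\ln T/T}$, the right side equals $\sqrt{Td\ln T/2}$. Adding $d$ bounds the regret to $f$. ∎

**Proof (of the lower bound $\min\{\operatorname L(\mathcal F),3T\}/18$).** Fix a learner. Put $n=\min\{\operatorname L(\mathcal F),3T\}$ and $m=\lfloor(n-1)/6\rfloor$, and take a shattered Littlestone tree of depth $6m+1$. The internal nodes on any path carry distinct states, because a state whose image is fixed by an earlier edge cannot have two images further down.

Place a pointer at the root, and let $x_0$ be the root's state. Nature uses two moves, each taking one round.

- **Step.** One of the two edges below the pointer carries a state of probability at most $1/2$. Reveal that state and move the pointer across the edge.
- **Jump.** Among the pointer's node and the next five nodes on the leftmost path below it, one carries a state of probability at most $1/6$. Reveal that state and move the pointer to that node.

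Nature makes one step and then repeats "jump, step" $m$ times. This takes $2m+1\le T$ rounds, since $6m<3T$. Each repetition descends at most six levels, so all the nodes used are internal.

Let $f\in\mathcal F$ agree with a root-to-leaf path through the final pointer. Then $f$ predicts every step correctly, so each step adds at least $1/2$ to $\rho_f$. Each jump subtracts at most $1/6$. By (2),

$$
\operatorname{MR}_{\mathcal A}(T,\mathcal F)\ge\frac{m+1}2-\frac m6\ge\frac{m+1}3\ge\frac n{18}.\qquad∎
$$

**Proof (of the lower bound $\sqrt T/12$).** Fix a learner, functions $f,g\in\mathcal F$, and a state $a$ with $f(a)\ne g(a)$. Let $k=\lfloor\sqrt T\rfloor$, so that $T\le k^2+2k\le3k^2$.

The learner's probabilities cancel in the gap $D=\rho_f-\rho_g$. Hence $D$ is an integer that changes by at most $1$ per round. For a history ending at $x$, define

$$
\Phi=6k(\rho_f+\rho_g)+3D^2-2\cdot\mathbb 1\{f(x)=g(x)\}.
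$$

We claim that after any history $h$, some next state raises $\Phi$ by at least $1$. Let $Y=\{f(x),g(x)\}$ if $f(x)\ne g(x)$, and let $Y=\{f(x),a\}$ otherwise. We average the change in $\Phi$ over the next states $y\in Y$.

Since $Y$ contains both $f(x)$ and $g(x)$, each of $\rho_f$ and $\rho_g$ changes on average by $\big(1-\sum_{y\in Y}p_h(y)\big)/|Y|\ge0$. The other two terms together gain at least $1$ on average:

- If $f(x)\ne g(x)$, the two candidates move $D$ to $D+1$ and $D-1$. So $3D^2$ gains $3$ on average, while the last term loses at most $2$.
- If $f(x)=g(x)$, then $D$ is unchanged. The last term cannot fall, and it gains $2$ at $y=a$, which is one of at most two candidates.

This proves the claim.

Start from $x_0=a$, where $\Phi=D=0$. Apply the claim repeatedly, and stop at the first time $t$ with $t=T$ or $|D|=k$. At that time $\Phi\ge t$ and $|D|\le k$. By (2),

$$
\begin{aligned}
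12k\operatorname{MR}_{\mathcal A}(T,\mathcal F)&\ge 12k\max\{\rho_f,\rho_g\}=6k(\rho_f+\rho_g)+6k|D|\\
&\ge\Phi-3D^2+6k|D|\ge t+3k|D|\ge\min\{T,3k^2\}=T.
\end{aligned}
$$

Therefore $\operatorname{MR}_{\mathcal A}(T,\mathcal F)\ge T/(12k)\ge\sqrt T/12$. ∎
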